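# Entropy Estimation without Negative Information Is as Hard as Density Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Mutual information is often estimated as a difference of entropy estimates, and the difference can be negative. We determine the statistical cost of preventing this. Consider any convex class of densities bounded above and below, and require the estimated information between the data and a binary label to be nonnegative. The minimax risk for entropy then equals the minimax Kullback–Leibler risk for the whole density, up to constants and an additive $n^{-1/2}$. For $s$-smooth densities in dimension $d$, the optimal rate deteriorates from $n^{-4s/(4s+d)}$ to $n^{-2s/(2s+d)}$. We also find the optimal rate for every permitted probability of a negative value, and for estimators that must serve all sample sizes at once. On $k$ symbols, nonnegativity rules out entropy estimation from $o(k)$ observations. The lower bounds rest on an exact splitting of a sample into two parts, each distributed as a sample from the model, whose average entropy exceeds that of the whole.

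## 1 Introduction

Many learning procedures use mutual information because of the laws it obeys. It is nonnegative, it satisfies the chain rule, and it cannot decrease when a variable is added. In practice it is replaced by an estimate, which need not obey any of these laws.

The accuracy of such estimates is well understood, and the main finding is that entropy is easier to estimate than the distribution itself. For $s$-smooth densities bounded away from zero, higher-order bias correction gives the rate $n^{-4s/(4s+d)}+n^{-1/2}$ (Bickel and Ritov, 1988; Birgé and Massart, 1995; Kerkyacharian and Picard, 1996; Tchetgen et al., 2008). Density estimation has Kullback–Leibler risk $n^{-2s/(2s+d)}$. On $k$ symbols, order $k/\log k$ observations suffice for entropy (Valiant and Valiant, 2011; Jiao et al., 2015; Wu and Yang, 2016).

Whether the estimates respect the laws of information has mostly been studied by experiment. Song and Ermon (2020) found that variational estimators fail simple self-consistency tests. Ho, Park and Oh (2025) introduced the partitioned sample-spacing (PSS) estimator and compared it with nearest-neighbor estimators. In feature selection with a binary target, the nearest-neighbor estimates decreased and became negative, while the PSS estimates did not. They regard this as a principal advantage of PSS, and leave its rate open. This raises the question of whether any estimator can combine a guarantee of nonnegativity with the optimal rate.

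The closest impossibility results that we know concern other constraints. McAllester and Stratos (2020) limit distribution-free lower confidence bounds for mutual information. Balakrishnan, Kennedy and Wasserman (2023) show that first-order estimators of functionals cannot be improved when structure such as smoothness is unavailable. In our setting the model is completely known.

We show that, over every convex model with bounded density ratios, nonnegativity removes the whole advantage of entropy estimation over density estimation. For Hölder densities the results are as follows, with $n^{-1/2}$ to be added in each row. The first row is classical.

| Requirement on the estimated information | Optimal risk for entropy |
|---|---|
| None | $n^{-4s/(4s+d)}$ |
| Negative with probability at most $e^{-u}$, for $1\le u\le n^{d/(2s+d)}$ | $(\sqrt u/n)^{4s/(4s+d)}$ |
| Never negative, with tuning shared by the sample and its classes | $n^{-2s/(2s+d)}$ |
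| Never negative, with one consistent rule for all sample sizes ($s\ne d/2$) | $n^{-s/d}$ |

Truncating an information estimate at zero repairs its sign. We show that, at the optimal rate, neither truncation nor any other direct method can also respect the chain rule.

## 2 Preliminary

### 2.1 Density Estimation

Let $\nu$ be a probability measure and let $B>1$. Throughout, $\mathcal F$ is a nonempty convex set of $\nu$-densities with values in $[1/B,B]$. We write
$$H(f)=-\int f\log f\,d\nu,\qquad D(f\|g)=\int f\log(f/g)\,d\nu,$$
and $\|\cdot\|$ for the norm of $L^2(\nu)$. The constants $c,C$, and those implicit in $\asymp$, depend only on $B$ unless stated otherwise. The minimax risk for density estimation from $n$ observations is
$$\mathcal K_n=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E\,D(f\|\hat f).$$

Let $N(\varepsilon)$ be the largest size of an $\varepsilon$-separated subset of $\mathcal F$ lying in a ball of radius $4\varepsilon$ centered in $\mathcal F$. Shrinking such a set toward the center shows that $N$ is nonincreasing. Put
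$$\varepsilon_n=\inf\{\varepsilon\ge n^{-1/2}:\log N(\varepsilon)\le n\varepsilon^2\}.$$
Let $\mathcal G$ be a maximal $2\varepsilon_n$-separated subset of $\mathcal F$. For a sample $S$, define
$$\hat H_{\mathcal G}(S)=\min_{g\in\mathcal G}\Big\{-\frac1{|S|}\sum_{x\in S}\log g(x)\Big\}.$$

**Lemma 1 (Likelihood on a net).** *The set $\mathcal G$ is finite, and $\mathcal K_n+1/n\asymp\varepsilon_n^2$. If $S$ is an i.i.d. sample from $f\in\mathcal F$ with $n/16\le|S|\le n$, then*
$$\mathbb E|\hat H_{\mathcal G}(S)-H(f)|\le C(\varepsilon_n^2+n^{-1/2}).$$

This is the classical local entropy method of Le Cam (1973) and Birgé (1983). Shrotriya and Neykov (2023) give the rate for convex density classes. Appendix A contains a short proof.

### 2.2 Nonnegative Estimators

An entropy estimator $\hat H$ is a measurable function of an unordered sample, and possibly of an independent random seed. Suppose a binary label $Y$ divides $S$ into classes $S_0,S_1$, with proportions $\alpha_y=|S_y|/|S|$. The identity $I(X;Y)=H(X)-H(X\mid Y)$ gives the estimate
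$$\hat I=\hat H(S)-\alpha_0\hat H(S_0)-\alpha_1\hat H(S_1).\tag{1}$$

We allow $\hat H$ to depend on $\mathcal F$ and on a nominal sample size $n$. The three terms may therefore share their tuning parameters. Since the estimator is applied to the classes as well as to the whole sample, its risk is
$$r_n(\hat H)=\max_{n/4\le m\le n}\ \sup_{f\in\mathcal F}\ \mathbb E_{S\sim f^{\otimes m}}|\hat H(S)-H(f)|.$$

A *labelled sample* consists of i.i.d. pairs $(X,Y)$ in which $Y$ is a fair coin and both class densities belong to $\mathcal F$. We call $\hat H$ *nonnegative at level* $u\in[0,\infty]$ if $\mathbb P(\hat I<0)\le e^{-u}$ for every labelled sample of size between $2n/3$ and $n$. Let $R_n(u)$ be the infimum of $r_n(\hat H)$ over these estimators. Thus $R_n(0)$ is the unconstrained minimax risk.

A minimum of a sum is at least the sum of the minima. Hence $\hat H_{\mathcal G}$ gives $\hat I\ge0$ on every data set. The same holds for labels with any number of values.

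## 3 The Cost of Nonnegativity

We construct a divided sample in which each of $S$, $S_0$ and $S_1$, viewed alone, is an i.i.d. sample from a random member of $\mathcal F$. An accurate estimator must return approximately the entropies of these three members. We arrange that these entropies make (1) negative.

### 3.1 A Prior That Is Learned Slowly

We first need a prior whose mean moves very little when only a little information is received.

**Lemma 2 (Stable prior).** *Let $N\le N(\varepsilon)$ be an integer with $\log N\ge3$. There is a random $F\in\mathcal F$, taking finitely many values, such that*
$$\mathbb E\|F-\mathbb EF\|^2\le16\varepsilon^2,\qquad \mathbb P(\|F-\mathbb EF\|\ge\varepsilon/2)\ge\tfrac12 .$$
*Moreover, for every jointly distributed random element $W$,*
$$\mathbb E\big\|\mathbb E[F\mid W]-\mathbb EF\big\|^2\le\frac{64\varepsilon^2}{\log N}\,I(F;W).$$

The proof is in Appendix B. It trades variance against entropy, an idea also behind the measure decompositions of Eldan (2020).

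### 3.2 Splitting a Sample

Let $p$ be a positive density and write $\|z\|_*^2=\int z^2/p\,d\nu$. Let $v$ be a random function, taking finitely many values, with
$$\mathbb Ev=0,\qquad\int v\,d\nu=0,\qquad|v|\le p/100 .$$
Put $V=\mathbb E\|v\|_*^2$, and suppose that for some $\lambda>0$,
$$\mathbb E\big\|\mathbb E[v\mid W]\big\|_*^2\le\lambda I(v;W)\quad\text{for all }W.\tag{2}$$

**Algorithm 1 (Splitting construction).**

1. Draw $v$. Independently, run two independent Poisson clocks on $[0,1]$, each of rate $5n/12$.
2. At time $t$, let $w_t$ be the posterior mean of $v$ given the points already placed in $S_0$.
3. When clock 0 rings, add to $S_0$ a point drawn from $p+v-w_t$.
4. When clock 1 rings, add to $S_1$ a point drawn from $p+v+w_t$.
5. Return $S_0$, $S_1$ and their pooled sample $S$.

Subtracting a posterior mean is the innovation device of filtering theory (Brémaud, 1981). Here the subtracted part is handed to the other class. Let $\bar w=\int_0^1w_t\,dt$, and let $G$ be the event that both class sizes lie in $[n/3,n/2]$.

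**Lemma 3 (Properties of the splitting).**

*(a) Given the clock times, $S_0$ is i.i.d. from $p$.*

*(b) Given $v$, the points and times of $S_0$, and $|S_1|$, the unordered sample $S_1$ is i.i.d. from $p+v+\bar w$.*

*(c) Given $v$ and $|S|$, the sample $S$ is i.i.d. from $p+v$.*

*(d) Condition on clock times for which $G$ holds. Then $\mathbb E\|\bar w\|_*^2\le4n\lambda V$. The joint law of the points has divergence at most $16n^2\lambda V$ from the law of independent draws from $p$.*

*(e) On $G$,*
$$Q:=D(p+v\,\|\,p)-\alpha_1D(p+v+\bar w\,\|\,p)\ \ge\ \tfrac1{10}\|v\|_*^2-4\|\bar w\|_*^2 .$$

Appendix C contains the proof. When $n\lambda$ is small, the perturbation $v$ is present in the pooled sample and absent from $S_0$. It is hardly stronger in $S_1$ than in the pooled sample. No genuine pair of class densities behaves in this way.

### 3.3 Equivalence with Density Estimation

**Theorem 4 (Accurate estimators give negative information).** *Let $N\le N(\varepsilon)$ be an integer with $\log N\ge n\varepsilon^2$. Suppose that*
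$$r_n(\hat H)+n^{-1/2}\le c\varepsilon^2 .$$
*Then there are $p\in\mathcal F$ and $m\in[2n/3,n]$ such that, for $m$ observations from $p$ with independent fair labels,*
$$\mathbb P\big(\hat I\le-c\varepsilon^2\big)\ \ge\ \frac1{32}\exp\Big(-\frac{Cn^2\varepsilon^4}{\log N}\Big).$$

The proof is in Appendix D. The conclusion concerns ordinary i.i.d. data, so the splitting serves only as a tool of the proof. Combining it with Lemma 1 gives the main result.

**Theorem 5 (Nonnegativity costs the density estimation rate).** *For every convex $\mathcal F$ with values in $[1/B,B]$ and every $n$,*
$$R_n(\infty)+n^{-1/2}\ \asymp\ \mathcal K_n+n^{-1/2}.$$
*The upper bound is attained by $\hat H_{\mathcal G}$, which is nonnegative on every data set.*

In particular, a nonnegative estimator with risk $O(n^{-1/2})$ exists if and only if $\mathcal K_n=O(n^{-1/2})$. This is the familiar condition that the density be estimable at rate $n^{-1/4}$. Higher-order methods dispense with that condition, and nonnegativity makes it necessary again.

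**Corollary 6 (Finite alphabets).** *Over all distributions on $k\ge2$ symbols, every entropy estimator for which (1) is always nonnegative satisfies*
$$r_n(\hat H)+n^{-1/2}\ge c\min(k/n,1),$$
*with $c$ universal.*

Appendix E proves both statements. The empirical entropy is nonnegative in the sense of (1), and it reaches any fixed accuracy with $O(k)$ observations. Under the constraint its sample complexity therefore has the optimal order in $k$, for every sufficiently small fixed accuracy.

## 4 Extensions

### 4.1 Rare Negative Values

Let $\nu$ be Lebesgue measure on $[0,1]^d$, and let $s,M>0$. Define
$$\mathcal H=\{\text{densities }f:\ 1/B\le f\le B,\ \|f-1\|_{C^s}\le M\}.$$
The $C^s$ norm bounds the derivatives of order less than $s$, together with the Hölder seminorm of exponent $s+1-\lceil s\rceil$ of the highest ones. In statements about $\mathcal H$, constants may depend on $s,d,M,B$.

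**Theorem 7 (The complete trade-off).** *Let $\mathcal F=\mathcal H$. For all large $n$, uniformly in $u\in[0,\infty]$,*
$$R_n(u)\asymp\Big(\frac{\sqrt{\bar u}}{n}\Big)^{4s/(4s+d)}+n^{-1/2},\qquad \bar u=\min\big\{\max(u,1),\ n^{d/(2s+d)}\big\}.$$

The proof is in Appendix F. Bounded $u$ gives the classical rate, and $u\ge n^{d/(2s+d)}$ gives $n^{-2s/(2s+d)}+n^{-1/2}$. When $s<d/4$, every rate-optimal estimator returns negative information with probability bounded away from zero, under some distribution in the model.

### 4.2 Direct Estimators of Mutual Information

Now let $\tilde I$ be any estimator of the information between $X$ and a binary label. It need not have the form (1). Define its risk as the largest value of $\mathbb E|\tilde I-I|$ over labelled samples of size in $[n/4,n]$.

For two binary labels, $I(X;Y)\le I(X;Y,Z)=I(X;Z)+I(X;Y\mid Z)$. The empirical version of this statement is
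$$\tilde I(X;Y)\le\tilde I(X;Z)+\sum_z\alpha_z\,\tilde I(X;Y\mid Z=z).\tag{3}$$
Here each conditional term is computed from the rows with $Z=z$, and $\alpha_z$ is their proportion. Every nonnegative estimator that obeys the chain rule satisfies (3).

Say that $\mathcal F$ is *centered* if there are $f_*\in\mathcal F$ and $\theta>0$ such that $f_*+\theta(f-g)\in\mathcal F$ for all $f,g\in\mathcal F$. The class $\mathcal H$ is centered at $f_*=1$.

**Theorem 8 (Direct estimators).** *Let $\mathcal F$ be centered. Let $\tilde R_n$ be the minimax risk among estimators that satisfy (3) on every data set. Then, with constants depending on $B$ and $\theta$,*
$$\tilde R_n+n^{-1/2}\asymp\mathcal K_n+n^{-1/2}.$$

Appendix G contains the proof.

### 4.3 One Rule for All Sample Sizes

An entropy routine usually chooses its tuning from the sample it receives. It does not know whether that sample is part of a larger one. For such routines the cost is higher. Define
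$$\hat H_{\mathrm{ML}}(S)=\inf_{f\in\mathcal H}\Big\{-\frac1{|S|}\sum_{x\in S}\log f(x)\Big\}.$$

**Theorem 9 (Maximum likelihood is an upper envelope).** *Let $\hat H$ be a nonrandomized estimator defined for all sample sizes at least $n_0$, and Lebesgue integrable for each size. Suppose $\hat I\ge0$ whenever both classes have at least $n_0$ points.*

*(a) If $\hat H$ is consistent in probability at every $f\in\mathcal H$, then $\hat H\le\hat H_{\mathrm{ML}}$ almost everywhere, for every sample size $n\ge n_0$.*

*(b) For $s\ne d/2$, the optimal risk on $\mathcal H$ among the estimators in (a) has order $n^{-s/d}+n^{-1/2}$. It is attained by $\hat H_{\mathrm{ML}}$.*

*(c) The estimator $\hat H$ cannot be consistent at every smooth positive density on the cube.*

The proof is in Appendix H. Part (a) is a finite-sample counterpart of the relation between concave functionals and scoring rules (Savage, 1971). The exponent $s/d$ is familiar from the analysis of minimum contrast estimators by Birgé and Massart (1993).

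### 4.4 Practical Note

Ho, Park and Oh (2025) also examine the sign of estimated total correlation among continuous variables. That constraint behaves differently: in fixed dimension it can be enforced at no cost in rate.

Let $\hat H_T$ estimate the finite joint entropy $H_T$ of the columns in $T$. Set $\check H_\emptyset=0$ and define recursively
$$\check H_T=\min\Big\{\hat H_T,\ \min_{i\ne j\in T}\big(\check H_{T\setminus i}+\check H_{T\setminus j}-\check H_{T\setminus\{i,j\}}\big)\Big\}.$$

**Proposition 10.** *The value $\check H_T$ uses only the columns in $T$. All total correlations and conditional mutual informations between disjoint sets of columns, computed from $\check H$, are nonnegative. For nonempty $T$,*
$$|\check H_T-H_T|\le3^{|T|-1}\max_{\emptyset\ne U\subseteq T}|\hat H_U-H_U|.$$

Appendix I gives the elementary proof. The obstruction in Theorem 5 thus comes from dividing the rows of a data table, as class labels and tree splits do.

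## 5 Discussion

We have shown that an entropy estimator guaranteeing nonnegative information about a class label is no more accurate than the best density estimator, up to the parametric term. This holds on every convex model with bounded density ratios. On Hölder classes we have also determined how the cost grows as negative values are made rarer.

This affects how estimators should be compared. Negative estimates need not indicate a poorly designed method, since in rough or high-dimensional models every rate-optimal method produces them. Conversely, any version of PSS that excluded them would be limited by the density estimation rate. The results concern negativity at the scale of that rate, and do not excuse errors much larger than it.

Several questions remain. Theorem 4 holds for all convex classes, but we have matched it at intermediate levels $u$ only on $\mathcal H$. The lower bounds apply to any model containing a convex submodel with bounded ratios, while the two-sided characterization is open for general models. The estimator $\hat H_{\mathcal G}$ need not be efficiently computable. Finally, Theorem 9 leaves the logarithmic factor at $s=d/2$ undetermined.

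## Appendix A. Proof of Lemma 1

For $f,g\in\mathcal F$,
$$|\log(f/g)|\le B|f-g|,\qquad D(f\|g)\le B\|f-g\|^2,\qquad\int\sqrt{fg}\,d\nu\le e^{-\|f-g\|^2/(8B)}.$$
Put $\varepsilon=2\varepsilon_n$, so that $\log N(\varepsilon)\le n\varepsilon^2$ and $n\varepsilon^2\ge1$. Within $\mathcal F$, a ball of radius $4\eta$ is covered by $N(\eta)$ balls of radius $\eta$. By induction, at most $N(\varepsilon)^j$ points of $\mathcal G$ lie within distance $4^j\varepsilon$ of any $f\in\mathcal F$, for $j\ge1$. In particular $\mathcal G$ is finite.

Let $m=|S|$, let $\hat g$ attain the minimum in $\hat H_{\mathcal G}$, and put $Z=m^{-1}\sum_{x\in S}\log(\hat g/f)(x)$. Summing over the possible values of $\hat g$ gives
$$\mathbb E\exp\Big\{\frac{mZ}2+\frac{m\|\hat g-f\|^2}{16B}\Big\}\le\sum_{g\in\mathcal G}e^{-m\|g-f\|^2/(16B)}\le N(\varepsilon)+\sum_{j\ge1}N(\varepsilon)^{j+1}e^{-c16^jn\varepsilon^2}\le e^{Cn\varepsilon^2}.\tag{4}$$
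Jensen's inequality yields $\mathbb EZ_+\le C\varepsilon^2$. Comparison with a fixed $g\in\mathcal G$ within distance $\varepsilon$ of $f$ gives $\mathbb EZ_-\le C(\varepsilon^2+\varepsilon/\sqrt m)\le C\varepsilon^2$. The entropy bound follows, because
$$\hat H_{\mathcal G}(S)=-\frac1m\sum_{x\in S}\log f(x)-Z .$$
A second use of Jensen's inequality in (4) gives $\mathbb E\|\hat g-f\|^2\le C\varepsilon^2$. Hence $\mathcal K_n\le C\varepsilon_n^2$.

For the converse we may assume $n\varepsilon_n^2\ge4$. By monotonicity, $\log N(\eta)\ge n\varepsilon_n^2$ for every $\eta<\varepsilon_n$. Take $\eta=\varepsilon_n/(16\sqrt B)$ and a corresponding finite packing. The laws of $n$ observations from its members have pairwise divergences at most $64Bn\eta^2=n\varepsilon_n^2/4$. By Fano's inequality, every test among them has worst-case error at least $1/2$. Their Hellinger distances are at least $c\eta$, and divergence dominates squared Hellinger distance. Therefore $\mathcal K_n\ge c\varepsilon_n^2$. ∎

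## Appendix B. Proof of Lemma 2

Take $N$ points of $\mathcal F$ that are $\varepsilon$-separated and lie in a ball of radius $4\varepsilon$. For a distribution $\pi$ on these points, let $\operatorname{Var}(\pi)$ be its variance in $L^2(\nu)$ and $\operatorname{Ent}(\pi)$ its Shannon entropy. Always $\operatorname{Var}(\pi)\le16\varepsilon^2$.

Put $\lambda_0=64\varepsilon^2/\log N$. Let $\pi$ minimize $\operatorname{Var}(\pi)-\lambda_0\operatorname{Ent}(\pi)$, and let $F\sim\pi$. Comparison with the uniform distribution gives $\operatorname{Ent}(\pi)\ge\frac34\log N$.

An atom of mass greater than $1/2$ would give $\operatorname{Ent}(\pi)\le\log2+\frac12\log N$, a contradiction. At most one of the points lies at distance less than $\varepsilon/2$ from $\mathbb EF$. This proves the probability bound.

Let $\pi_W$ be the conditional law of $F$ given $W$. By minimality,
$$\operatorname{Var}(\pi)-\mathbb E\operatorname{Var}(\pi_W)\le\lambda_0\{\operatorname{Ent}(\pi)-\mathbb E\operatorname{Ent}(\pi_W)\}.$$
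The left side is $\mathbb E\|\mathbb E[F\mid W]-\mathbb EF\|^2$, and the right side is $\lambda_0I(F;W)$. ∎

## Appendix C. Proof of Lemma 3

Since $|w_t|\le p/100$ and $\int w_t\,d\nu=0$, the algorithm samples from valid densities. The posterior is updated only at rings of clock 0, by a rule that does not involve the times.

(a) Given the times and the earlier points of $S_0$, the next point of $S_0$ has density $p+w_t-w_t=p$.

(b) The conditioning determines $v$ and the path $(w_t)$. The unordered times of clock 1 are then independent and uniform. Averaging $p+v+w_t$ over $t$ gives the claim.

(c) Condition on $v$ and on the merged clock times. Each ring belongs to either clock with probability $1/2$, independently of the past. The next point therefore has conditional density
$$\tfrac12(p+v-w_t)+\tfrac12(p+v+w_t)=p+v.$$

(d) Fix the times, which are independent of $v$. There are at most $n$ points. We use $D(p+z\|p)\le\|z\|_*^2$ and $\mathbb E\|v\pm w_t\|_*^2\le4V$.

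By the chain rule, the law of all the points given $v$ has mean divergence at most $4nV$ from independent draws from $p$. Hence $I(v;\text{all points})\le4nV$.

Let $w_t'$ be the posterior mean of $v$ given the earlier points of both classes. By (2), both $\mathbb E\|w_t\|_*^2$ and $\mathbb E\|w'_t\|_*^2$ are at most $4n\lambda V$. Jensen's inequality gives the same bound for $\bar w$.

Given all earlier points, the next point has density $p+w_t'\mp w_t$. Its mean divergence from $p$ is at most $16n\lambda V$. Summing over the points proves (d).

(e) If $\int z\,d\nu=0$ and $|z|\le p/50$, Taylor's formula gives
$$0.49\|z\|_*^2\le D(p+z\|p)\le0.52\|z\|_*^2 .$$
On $G$ we have $\alpha_1\le3/5$. The claim follows from $\|v+\bar w\|_*^2\le1.1\|v\|_*^2+11\|\bar w\|_*^2$. ∎

## Appendix D. Proof of Theorem 4

Since $N\ge2$, we have $\varepsilon\le B$. For small $c$, the hypotheses then ensure that $\log N\ge3$ and that $n$ is large enough for $\mathbb P(G)\ge1/2$.

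**Choice of the perturbation.** Take $F$ from Lemma 2. Put
$$p=\mathbb EF,\qquad v=\kappa(F-p),\qquad\gamma=\frac{\kappa^2\varepsilon^2}{4B},$$
where $\kappa\le1/(100B^2)$. Then $|v|\le p/100$, and (2) holds with
$$\lambda=\frac{64B\kappa^2\varepsilon^2}{\log N}\le\frac{64B\kappa^2}n .$$
Also $V\le64B^2\gamma$. Choose $\kappa$, depending only on $B$, so small that $2^{16}B^3\kappa^2\le1/160$. We then have
$$\mathbb P(\|v\|_*^2\ge\gamma)\ge\tfrac12,\qquad16n\lambda V\le\gamma/160.\tag{5}$$

Let $\bar F$ be the time average of the posterior mean of $F$. The three densities
$$p,\qquad p+v=(1-\kappa)p+\kappa F,\qquad p+v+\bar w=(1-2\kappa)p+\kappa F+\kappa\bar F$$
belong to $\mathcal F$ by convexity.

**A negative value under the splitting.** Run Algorithm 1. Let $e$ be the sum of the absolute errors of $\hat H(S_0)$, $\hat H(S)$ and $\hat H(S_1)$ as estimates of the entropies of these three densities.

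On $G$, each of the three sample sizes lies in $[n/4,n]$. For each error, bound the indicator of $G$ by the indicator that the relevant size lies in this range. Lemma 3(a)–(c) then gives $\mathbb E[e\mid G]\le6r_n(\hat H)$.

Put $\Lambda(z)=-\int z\log p\,d\nu$, so that $H(p+z)=H(p)+\Lambda(z)-D(p+z\|p)$. By Lemma 3(e), on $G$,
$$\hat I\le-\tfrac1{10}\|v\|_*^2+\mathcal E,\qquad\mathcal E=4\|\bar w\|_*^2+|\Lambda(v)|+|\Lambda(\bar w)|+e.$$

Apply (2) to the binary variable $W=\mathbf 1\{\Lambda(v)>0\}$. Since $|\Lambda(z)|\le\|z\|_*\log B$,
$$\mathbb E|\Lambda(v)|=\mathbb E\big|\Lambda(\mathbb E[v\mid W])\big|\le\sqrt\lambda\,\log B\le Cn^{-1/2}.$$
Given the times, $\bar w$ is an average of conditional expectations of $v$. The same bound therefore holds for $\mathbb E[|\Lambda(\bar w)|\mid G]$. With Lemma 3(d) and (5),
$$\mathbb E[\mathcal E\mid G]\le\gamma/160+Cn^{-1/2}+6r_n(\hat H)\le\gamma/80,$$
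provided $c$ is small. Since $v$ is independent of $G$, Markov's inequality and (5) give
$$\mathbb P(\hat I\le-\gamma/20\mid G)\ge\tfrac12-\tfrac14=\tfrac14 .$$

**Change of measure.** Let $\mathbb P_0$ use the same clocks and seeds, but draw every point independently from $p$. Given $G$, the divergence of the law of the observations from their law under $\mathbb P_0$ is at most
$$\Delta=16n^2\lambda V\le Cn^2\varepsilon^4/\log N .$$
Put $q_0=\mathbb P_0(\hat I\le-\gamma/20\mid G)$. Data processing gives $\Delta\ge\frac14\log(1/q_0)-\log2$. Consequently
$$\mathbb P_0(\hat I\le-\gamma/20,\ G)\ge e^{-4\Delta}/32 .$$
On $G$ the total size lies in $[2n/3,n]$. So for some $m$ in this range, the same lower bound holds for $\mathbb P_0(\hat I\le-\gamma/20\mid|S|=m)$. Under this last conditioning, the points are i.i.d. from $p$ and the labels are independent fair coins. ∎

## Appendix E. Proofs of Theorem 5 and Corollary 6

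The upper bound in Theorem 5 follows from Lemma 1.

For the lower bound, there is nothing to prove if $\varepsilon_n\le2n^{-1/2}$. Otherwise $\varepsilon=\varepsilon_n/2$ satisfies $\log N(\varepsilon)>n\varepsilon^2$. An estimator that is nonnegative at level $\infty$ cannot satisfy the conclusion of Theorem 4. Hence
$$r_n(\hat H)+n^{-1/2}>c\varepsilon^2\ge c'\mathcal K_n .$$

For the corollary, let $\nu$ be uniform on the $k$ symbols, and let $\mathcal F$ consist of all densities with values in $[1/2,2]$. Shannon entropy equals $H+\log k$, and adding a constant does not change (1). Perturb disjoint pairs of symbols in opposite directions. The Varshamov–Gilbert bound then gives $\log N(\varepsilon)\ge ck$ for $\varepsilon\le c$. Thus $\varepsilon_n^2\ge c\min(k/n,1)$, and Lemma 1 and Theorem 5 apply. ∎

## Appendix F. Proof of Theorem 7

For small $\varepsilon$ we have $\log N(\varepsilon)\asymp\varepsilon^{-d/s}$. The upper bound is the Kolmogorov–Tikhomirov estimate for Hölder balls. The lower bound follows by applying the Varshamov–Gilbert bound to disjoint signed bumps. Theorem 5 therefore gives the upper bound for $u\ge n^{d/(2s+d)}$.

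Also $R_n(0)\ge cn^{-1/2}$. Indeed, $H$ is strictly concave on any nontrivial segment in $\mathcal H$, so its derivative along the segment is nonzero somewhere. Le Cam's two-point bound applies there.

Since $R_n(u)$ is nondecreasing, it remains to treat $1\le u\le n^{d/(2s+d)}$ and the lower bound at $u=0$. Put $\rho=(\sqrt u/n)^{4s/(4s+d)}$.

We will use the following observation. Adding $bm/n$ to the estimate on a sample of size $m$ changes the risk by at most $b$. When both classes have at least $n/4$ points, it increases $\hat I$ by
$$\frac{2b|S_0||S_1|}{n|S|}\ge\frac b4.\tag{6}$$
For a labelled sample of size at least $2n/3$, this condition on the classes fails with probability at most $e^{-cn}$.

**Lower bound.** Suppose $u\ge7$. Take $\varepsilon^2$ to be a small multiple of $\rho$, and $N=N(\varepsilon)$. Then $\log N\ge n\varepsilon^2$, and the probability in Theorem 4 is at least $e^{-u/2}/32>e^{-u}$. Hence $R_n(u)+n^{-1/2}\ge c\rho$.

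For any estimator, concavity of $H$ gives $\mathbb E[\hat I_-;\ |S_0|,|S_1|\ge n/4]\le C(r_n(\hat H)+n^{-1/2})$. Markov's inequality and (6) then give $R_n(7)\le C(R_n(0)+n^{-1/2})$. This covers $0\le u<7$.

**Upper bound: parameters.** We apply the usual third-order bias correction separately in many cells, and truncate the correction in each cell.

Divide the cube into $k=\lceil n^{1/(2s+d)}\rceil^d$ equal cubes, called cells. Put $q=n/k$ and $\beta=q\rho$. Then $c/q\le\beta\le C$. Choose $d$th powers of integers $J_2,J_3$ with $J_2^{-2s/d}\asymp\beta$ and $J_3\asymp\sqrt{J_2}$. Direct substitution gives
$$u\le k,\qquad\sqrt{kJ_2u}\asymp k\beta=n\rho.\tag{7}$$

Randomly split a sample of size $m\in[n/4,n]$ into two halves. Take one subsample from the first half and three disjoint subsamples from the second. Their sizes are independent Poisson variables of mean $n/100$. If there are too few points, return zero.

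This exception has probability at most $e^{-cn}$. We may therefore analyze the four subsamples as independent Poisson processes. Their restrictions to different cells are independent.

**One cell.** Rescale a cell to the unit cube, leaving the values of $f$ unchanged. Each process then has intensity $qf/100$. The rescaled $f$ is within $Cq^{-1/2}$, in $C^s$ norm, of a polynomial of degree less than $s$.

Use the first process to estimate without bias the projection of $f$ on these polynomials. Call the estimate $g$, replacing it by $1$ if it leaves $[1/(2B),2B]$. Put $\delta=\|f-g\|_{C^s}$. Then $\delta\le C$, and Bernstein's inequality for the finitely many coefficients gives
$$\mathbb E\exp(cq\delta^2)\le2.\tag{8}$$

For cell $j$, define in these coordinates
$$D_j=q\int\{f\log(f/g)-f+g\},\qquad z_a=(f-g)g^{1/a-1}\quad(a=2,3).$$
We have $0\le D_j\le Cq\delta^2$ and $\|z_a\|_{C^s}\le C\delta$. By Taylor's formula,
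$$D_j=q\Big(\tfrac12\int z_2^2-\tfrac16\int z_3^3\Big)+O(q\delta^4).\tag{9}$$

Let $\Pi_a$ be the orthogonal projection on piecewise polynomials of degree less than $s$ on $J_a$ equal subcubes. The residual $e_a=z_a-\Pi_az_a$ is bounded by $C\delta J_a^{-s/d}$. It follows that
$$\Big|\int z_a^a-\int(\Pi_az_a)^a\Big|\le C\delta^aJ_a^{-2s/d}.\tag{10}$$
For $a=2$ this is orthogonality. For $a=3$, write $z_3^3-(\Pi_3z_3)^3=3z_3^2e_3+O(\delta e_3^2)$ and use $\int z_3^2e_3=\int(z_3^2-\Pi_3z_3^2)e_3$.

Given $g$, each of the other three processes provides the usual unbiased linear estimate of $\Pi_az_a$. On each subcube, its squared supremum norm has mean at most $C(\delta^2+J_a/q)$. The integral of the product of $a$ independent estimates is unbiased for $\int(\Pi_az_a)^a$. By independence across subcubes, its variance is at most
$$CJ_a^{-1}(\delta^2+J_a/q)^a .$$

Substitute these two estimates into the main term of (9), and call the result $\hat D_j$. Using (8) and (10),
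$$|\mathbb E(\hat D_j-D_j)|\le C\big(J_2^{-2s/d}+q^{-1/2}J_2^{-s/d}+q^{-1}\big)\le C\beta,\qquad\mathbb E\hat D_j^2\le CJ_2 .$$
Truncate $\hat D_j$ to $[-J_2/\beta,J_2/\beta]$, obtaining $\tilde D_j$. By the second moment bound, this changes its mean by at most $C\beta$.

**Summing over cells.** Let $t\ge1$. Apply Bernstein's inequality to the bounded variables $\tilde D_j$ and to the subexponential variables $D_j$. By (7), with probability at least $1-Ce^{-tu}$,
$$\Big|\sum_j(\tilde D_j-D_j)\Big|\le Ct\big(k\beta+\sqrt{kJ_2u}+uJ_2/\beta\big)\le Ctn\rho .$$

Return to the original coordinates and assemble the cellwise functions $g$. With $S'$ denoting the second half of the sample, form
$$-\frac1{|S'|}\sum_{x\in S'}\log g(x)+\int g-1-\frac1n\sum_j\tilde D_j.\tag{11}$$
Note that $n^{-1}\sum_jD_j=\int f\log(f/g)+\int g-1$.

By (8), $n\|f-g\|^2\le Ctk$ outside an event of probability $e^{-tu}$. Given such a $g$, Bernstein's inequality bounds the deviation of the average of $\log(f/g)$ over $S'$ from its mean. With probability at least $1-2e^{-tu}$, this deviation is at most $Ct\sqrt{ku}/n\le Ct\rho$.

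Exchange the two halves, and average the two versions of (11) with weights proportional to $|S'|$. The resulting estimator satisfies
$$\hat H(S)=-\frac1m\sum_{x\in S}\log f(x)+\operatorname{Rem},\qquad\mathbb E|\operatorname{Rem}|\le C\rho,\qquad\mathbb P(|\operatorname{Rem}|>C\rho)\le\frac{e^{-u}}5.\tag{12}$$
Here we used $u=o(n)$ to absorb the Poisson exception. The risk is at most $C(\rho+n^{-1/2})$.

**The sign.** Take a labelled sample with class densities $f_0,f_1$, and put $\bar f=(f_0+f_1)/2$. Apply (12) to the sample and to both classes. Outside an event of probability $\frac35e^{-u}+e^{-cn}$,
$$\hat I\ge\frac1m\sum_i\log\frac{f_{Y_i}}{\bar f}(X_i)-2C\rho .$$
The product $\prod_i(\bar f/f_{Y_i})(X_i)$ has mean one. The sum above is therefore at least $-(u+2)$, except with probability $e^{-u-2}$. By (7), $u/n\le C\rho$.

Applying (6) with $b$ a large multiple of $\rho$ makes the estimator nonnegative at level $u$, and preserves the order of its risk. ∎

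## Appendix G. Proof of Theorem 8

For the upper bound, use (1) with $\hat H_{\mathcal G}$. This estimator obeys the chain rule by cancellation, and it is nonnegative, so it satisfies (3). Both classes have at least $n/16$ points except with probability $Ce^{-cn}$. Lemma 1 and the bound $|\hat H_{\mathcal G}|\le\log B$ give the stated risk.

For the lower bound, we may assume that $n$ is large and that $\varepsilon=\varepsilon_n/2$ satisfies $\log N(\varepsilon)>n\varepsilon^2\ge3$. Take $F$ from Lemma 2 with $\log N\ge n\varepsilon^2$.

Run Algorithm 1 on pairs $(x,y)$ with $y\in\{-1,1\}$. The reference measure is the product of $\nu$ and a fair sign, and
$$p(x,y)=f_*(x),\qquad v(x,y)=\kappa y\,(F-\mathbb EF)(x).$$
Choose $\kappa\le\theta/2$ small enough for (5), whose derivation is unchanged.

Each of the densities $p$, $p+v$ and $p+v+\bar w$ has a fair label, has $x$-marginal $f_*$, and has both class densities in $\mathcal F$. Their mutual informations are
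$$0,\qquad D(p+v\|p),\qquad D(p+v+\bar w\|p).$$

Let $Z$ record which clock produced each point. Every density used by the algorithm has $x$-marginal $f_*$. Given the total size, the pairs $(X,Z)$ are therefore i.i.d., with $Z$ a fair coin independent of $X$. So each of the four estimates in (3) is computed from a labelled sample, after the appropriate conditioning.

On $G$, inequality (3) now says that $Q$ is at most the sum of the four absolute estimation errors. If the risk of $\tilde I$ is $r$, then $\mathbb E[Q\mid G]\le8r$. On the other hand, Lemma 3(d), Lemma 3(e) and (5) give
$$\mathbb E[Q\mid G]\ge\gamma/20-\gamma/160\ge c\varepsilon_n^2 .$$
Lemma 1 completes the proof. ∎

## Appendix H. Proof of Theorem 9

(a) Put $L(S)=|S|\hat H(S)$. The hypothesis says that $L$ is superadditive over partitions into blocks of at least $n_0$ points.

Fix $n\ge n_0$ and a density $f$ satisfying the constraints of $\mathcal H$ strictly. Let $\psi_1,\dots,\psi_n$ be smooth densities on the cube, with average $\psi$. For small $\eta>0$, the density $f_\eta=(f-\eta\psi)/(1-\eta)$ belongs to $\mathcal H$.

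Draw $m$ points from the mixture
$$f=(1-\eta)f_\eta+\frac\eta n\sum_i\psi_i,$$
and record their components. Using only these records, partition the sample as follows.

- The points from $f_\eta$ form one block.
- The other points form $\eta m/n+O_P(\sqrt m)$ blocks, each containing one point from every $\psi_i$. We stop so that at least $n$ points remain.
- The remaining $O_P(\sqrt m)$ points form blocks of sizes between $n$ and $2n-1$.

The blocks of the last kind have bounded joint densities. By integrability, they contribute $o_P(m)$ to the sum of $L$. Divide by $m$ and let $m\to\infty$. Consistency and the law of large numbers give
$$H(f)\ge(1-\eta)H(f_\eta)+\eta\,\mathbb E\hat H(\xi_1,\dots,\xi_n),$$
where the $\xi_i\sim\psi_i$ are independent. Now
$$(1-\eta)H(f_\eta)=H(f)+\eta\int\psi\log f+O(\eta^2).$$
Letting $\eta\to0$ gives $\mathbb E\hat H(\xi_1,\dots,\xi_n)\le-\int\psi\log f$.

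Let $(x_1,\dots,x_n)$ be an interior Lebesgue point of $\hat H$. Take $\psi_i$ to be a fixed smooth bump, centered at $x_i$ and rescaled to a width tending to zero. We obtain
$$\hat H(x_1,\dots,x_n)\le-\frac1n\sum_i\log f(x_i).\tag{13}$$
The exceptional set does not depend on $f$. Every $f\in\mathcal H$ is the uniform limit of the strictly feasible densities $(1-t)f+t$ as $t\downarrow0$. This proves (a).

(b) Divide the cube into $\lceil n^{1/d}\rceil^d$ equal cubes. On each, place a rescaled copy $\varphi_j$ of a fixed nonzero smooth bump with integral zero and $|\varphi_j|\le1$. For $a=cn^{-s/d}$, every density $1+a\sum_j\pm\varphi_j$ belongs to $\mathcal H$. Choosing the best signs gives
$$-\hat H_{\mathrm{ML}}(S)\ge\frac an\sum_j\Big|\sum_{x\in S}\varphi_j(x)\Big|-a^2 .$$
Under the uniform density, each cube contains exactly one point with probability bounded below. By (a), $\mathbb E\hat H\le-cn^{-s/d}$ for large $n$, whereas $H(1)=0$. The lower bound $cn^{-1/2}$ is the two-point bound of Appendix F.

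Conversely, $\hat H_{\mathrm{ML}}$ is bounded, and it gives $\hat I\ge0$ on every data set. Since $H(f)=\inf_{g\in\mathcal H}-\int f\log g$,
$$|\hat H_{\mathrm{ML}}(S)-H(f)|\le\sup_{g\in\mathcal H}\Big|\frac1n\sum_{x\in S}\log g(x)-\int f\log g\Big|.$$
The functions $\log g$ have metric entropy at most $Ct^{-d/s}$ at scale $t$ in the supremum norm. Dudley's inequality bounds the expectation of the right side by
$$C\inf_{0<\eta<1}\Big(\eta+n^{-1/2}\int_\eta^1t^{-d/(2s)}\,dt\Big).$$
This tends to zero for every $s$. For $s\ne d/2$ it is at most $C(n^{-s/d}+n^{-1/2})$.

(c) If $f$ is smooth and positive, so is $f_\eta$ for small $\eta$. Consistency at all such densities would give (13) for all of them. Taking densities with increasingly high peaks at $x_1,\dots,x_n$ would force $\hat H=-\infty$ almost everywhere. This contradicts integrability. ∎

## Appendix I. Proof of Proposition 10

The recursion involves only subsets of $T$. By construction,
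$$\check H_T+\check H_{T\setminus\{i,j\}}\le\check H_{T\setminus i}+\check H_{T\setminus j}.$$
These inequalities imply submodularity, which gives the stated nonnegativity.

Let $e$ be the maximum error in the statement. Then $\check H_T\le\hat H_T\le H_T+e$. The true entropy is submodular, so by induction on $|T|$, every term in the minimum defining $\check H_T$ is at least $H_T-3^{|T|-1}e$. ∎
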